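# Weak Via Strong Stackelberg Problem: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loridan and Morgan showed that the values of Molodtsov's strong Stackelberg problems converge to the value of the weak Stackelberg problem. They assume a sequentially compact set of strategies for the follower, a finite lower level value, a bounded cost for the leader, and one of two sets of semicontinuity conditions. We prove this theorem, under the same assumptions, by using one inequality twice. No regularized weak problem and no result on marginal functions is needed. Convergence of marginal functions and of approximate solutions is then deduced, and the argument is extended to perturbed data under sequential convergence assumptions.

**Keywords:** Stackelberg problems, pessimistic bilevel optimization, Molodtsov's method, epiconvergence, approximate solutions.

## 1. Introduction

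Let $X$ and $Y$ be nonempty Hausdorff spaces, and let $f_1:X\times Y\to\mathbf R$ and $f_2:X\times Y\to\mathbf R\cup\{+\infty\}$ be the costs of a leader and a follower. The weak Stackelberg problem is

$$
S\quad\begin{cases}\displaystyle\operatorname*{Min}_{x\in X}\ w_1(x),\qquad w_1(x)=\sup_{y\in M_2(x)}f_1(x,y),\\[2mm] M_2(x)\ \text{being the set of minimizers of } f_2(x,\cdot)\text{ on }Y,\end{cases}
$$

and its value is $v_1=\inf_X w_1$.

Molodtsov [7] approximated $S$ by strong problems, in which the follower nearly minimizes $f_2-\beta f_1$ and the leader chooses among the near minimizers. He proved convergence of the values for continuous costs on compact metric spaces. Loridan and Morgan [6, Proposition 8] extended this to semicontinuous costs, with no compactness of $X$. Their theorem is the subject of this paper. A recent account of the method is given in [8, Section 2.3].

The proof in [6], which is the only one we know at this level of generality, passes through a third family of problems $S(\varepsilon)$. These are weak problems in which the follower may use any $\varepsilon$-solution. The Molodtsov values are enclosed between values of such problems (Propositions 1 to 3 of [6]). A stability theorem for $S(\varepsilon)$ is then proved for each of the two sets of assumptions (Propositions 4 and 5), with the help of results on marginal functions from [5].

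We show that this intermediate level can be removed. It is enough to test the inequality defining the follower's response twice: against an exact minimizer, for the lower bound, and against an arbitrary strategy, for the upper bound. One extraction of a subsequence handles both sets of assumptions.

The two tests are classical. The first is Molodtsov's estimate, as presented in [6, Proposition 2]. The second is the usual limit argument for perturbed minimization problems [2], and a similar extraction is applied to $S(\varepsilon)$ in [6, Proposition 4]. The closest direct argument we know is [3, Lemma 3.2], which uses both tests for smooth finite dimensional data, exact responses and a fixed strategy of the leader. Related finite dimensional penalty limits appear in [4] and [9, Proposition 2.3]. Our contribution is to show that the two tests alone give the whole theorem of [6], and that the pointwise convergence and epiconvergence of the marginal functions are special cases of that theorem.

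Section 2 recalls the method and section 3 contains the proof. Section 4 treats marginal functions and solutions, and section 5 treats perturbed values. Some printed statements of [6] omit a hypothesis that they need. We point out each one that concerns us and give an example.

## 2. Molodtsov's approximation

Throughout the paper $Y$ is sequentially compact, and continuity and semicontinuity of the costs are understood sequentially. Assumptions (2.1), (2.2) and (3.1) to (3.5) carry the same numbers as in [6]. We always suppose:

(2.1) $v_2(x)=\inf_{y\in Y}f_2(x,y)$ is finite for every $x\in X$;

(2.2) $|f_1|\le c$ on $X\times Y$, for some constant $c$.

Fix positive numbers $\beta_n,\gamma_n$ with $\beta_n\to0$ and $\gamma_n/\beta_n\to0$. Let $R_n(x)$ be the set of $\gamma_n$-minimizers of $f_2(x,\cdot)-\beta_nf_1(x,\cdot)$. Thus $y\in R_n(x)$ means

$$
f_2(x,y)\le f_2(x,z)+\beta_n\,[f_1(x,y)-f_1(x,z)]+\gamma_n\qquad\text{for all }z\in Y. \tag{2.3}
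$$

The function being minimized has a finite infimum, so $R_n(x)$ is nonempty and $f_2(x,\cdot)$ is finite on it. Positivity of $\gamma_n$ is used only here. We may therefore also allow $\gamma_n=0$ whenever the sets $R_n(x)$ are nonempty.

The marginal function and the value of the $n$-th strong problem are

$$
m_n(x)=\inf_{y\in R_n(x)}f_1(x,y),\qquad t_n=\inf_{x\in X}m_n(x).
$$

## 3. Convergence of the values

The first set of assumptions is:

(3.1) $f_2$ is lower semicontinuous on $X\times Y$;

(3.2) whenever $x_n\to x$ and $z\in Y$, there are $z_n\in Y$ with $\limsup_n f_2(x_n,z_n)\le f_2(x,z)$;

(3.3) each $x\in X$ is the limit of a sequence $(x_n)$ such that $\limsup_n f_1(x_n,y_n)\le f_1(x,y)$ whenever $y_n\to y$ in $Y$.

The second set is:

(3.4) $f_2(x,\cdot)$ is lower semicontinuous for each $x\in X$;

(3.5) $f_1(x,\cdot)$ is upper semicontinuous for each $x\in X$.

The inequality in (3.3) also holds along any subsequence on which $y_n\to y$, since the remaining terms can be replaced by $y$.

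**PROPOSITION 1** ([6, Proposition 8]). *In the setting of section 2, if either (3.1) to (3.3) hold, or (3.4) and (3.5) hold, then $t_n\to v_1$.*

**Proof:** *Lower bound.* Let $y\in R_n(x)$ and $z\in M_2(x)$. Since $f_2(x,z)\le f_2(x,y)$, inequality (2.3) gives $f_1(x,y)\ge f_1(x,z)-\gamma_n/\beta_n$. Hence

$$
m_n(x)\ge w_1(x)-\gamma_n/\beta_n\qquad\text{for all }x\in X, \tag{3.6}
$$

and $\liminf_n t_n\ge v_1$.

*Upper bound.* Fix $x\in X$. Take $(x_n)$ from (3.3) in the first case and $x_n=x$ in the second, and pick $y_n\in R_n(x_n)$. Pass to a subsequence along which $t_n$ tends to its upper limit $\ell$ and $y_n$ tends to some $y\in Y$.

Given $z\in Y$, take $(z_n)$ from (3.2) in the first case and $z_n=z$ in the second. By (2.3),

$$
f_2(x_n,y_n)\le f_2(x_n,z_n)+2c\beta_n+\gamma_n .
$$

In the limit, (3.1) or (3.4) gives $f_2(x,y)\le f_2(x,z)$. So $y\in M_2(x)$, and (3.3) or (3.5) gives

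$$
\ell\le\limsup_n f_1(x_n,y_n)\le f_1(x,y)\le w_1(x).
$$

Since $x$ is arbitrary, $\ell\le v_1$. ■

*Remark.* Sequential compactness of $Y$ is not repeated in the statement of [6, Proposition 8], but both propositions invoked in its proof assume it. It cannot be omitted. Let $X$ be a point and let $Y=\{0,1,2,\dots\}$ be discrete. Put $f_1(0)=f_2(0)=0$, and $f_1(k)=1$, $f_2(k)=1/k$ for $k\ge1$. Then $v_1=0$, while $t_n=1$ as soon as $\gamma_n<\beta_n$.

## 4. Marginal functions and approximate solutions

Let $\mathcal N(x)$ be the family of neighbourhoods of $x$ in $X$. The lower semicontinuous envelope of $w_1$ is

$$
\overline w_1(x)=\sup_{W\in\mathcal N(x)}\inf_W w_1 .
$$

Epiconvergence of $m_n$ to $\overline w_1$, in the topological sense [1], means that for every $x$

$$
\sup_{W\in\mathcal N(x)}\liminf_n\,\inf_W m_n=\sup_{W\in\mathcal N(x)}\limsup_n\,\inf_W m_n=\overline w_1(x).
$$

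Fix $\alpha_n\ge0$ with $\alpha_n\to0$, and put $N_n=\{x\in X: m_n(x)\le t_n+\alpha_n\}$. The next statement corresponds to Propositions 10 and 11 and Corollary 1 of [6].

**PROPOSITION 2.** *Assume (3.4) and (3.5). Then:*

*i) $m_n\to w_1$ pointwise;*

*ii) $m_n$ epiconverges to $\overline w_1$ in the topological sense;*

*iii) if $x_n\in N_n$ and $x_n\to x^*$ along a subsequence, then $\overline w_1(x^*)=v_1$.*

**Proof:** The assumptions remain true when $X$ is replaced by any nonempty subset $W$. Proposition 1 therefore gives

$$
\inf_W m_n\longrightarrow\inf_W w_1 . \tag{4.1}
$$

For i), take $W=\{x\}$. For ii), take the supremum over $W\in\mathcal N(x)$. For iii), let $W\in\mathcal N(x^*)$. Along the subsequence we eventually have $t_n\le\inf_W m_n\le t_n+\alpha_n$, so $\inf_W w_1=v_1$. ■

*Remark.* In [6] epiconvergence is written with sequences. The limit is printed as $w_1$ in Proposition 11 there, but is $\overline w_1$ in its proof. The sequential form has two parts.

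The first is that $\liminf_n m_n(x_n)\ge\overline w_1(x)$ whenever $x_n\to x$. This follows from (3.6).

The second is that $\limsup_n m_n(x_n)\le\overline w_1(x)$ for some $x_n\to x$. This holds if and only if there are $u_k\to x$ with $w_1(u_k)\to\overline w_1(x)$, which is always so when $X$ is first countable. Necessity follows from (3.6). For sufficiency, use i) to choose $n_1<n_2<\cdots$ with $m_n(u_k)\le w_1(u_k)+1/k$ for $n\ge n_k$, and set $x_n=u_k$ for $n_k\le n<n_{k+1}$.

In a general Hausdorff space the second part can fail. Take the ordinal interval $X=[0,\omega_1]$, let $Y$ be a point, and let $f_2=0$. Let $f_1$ equal $1$ at $\omega_1$ and $0$ elsewhere. Then $\overline w_1=0$, but every sequence tending to $\omega_1$ is eventually constant.

We turn to Propositions 12 and 13 of [6]. A pair $(x^*,y^*)$ with $y^*\in M_2(x^*)$ is a *lower Stackelberg equilibrium* if $f_1(x^*,y^*)\le v_1$. It is *exact* if equality holds.

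**PROPOSITION 3.** *Assume (3.1) to (3.3). Let $x_n\in N_n$ and $(x_n,y_n)\to(x^*,y^*)$.*

*i) Suppose that $f_1$ is lower semicontinuous and $f_2(x_n,y_n)\le v_2(x_n)+\varepsilon_n$, where $\varepsilon_n/\beta_n\to0$. Then $(x^*,y^*)$ is a lower Stackelberg equilibrium.*

*ii) Suppose that $f_1$ is continuous, so that (3.3) is automatic, and that $R_n(x_n)=\{y_n\}$, the choice $\gamma_n=0$ being allowed. Then $(x^*,y^*)$ is an exact lower Stackelberg equilibrium.*

**Proof:** In both cases $f_2(x_n,y_n)-v_2(x_n)\to0$, by hypothesis in i) and by (2.3) in ii). Thus (3.1) and (3.2) give $f_2(x^*,y^*)\le f_2(x^*,z)$ for all $z\in Y$, that is, $y^*\in M_2(x^*)$.

In case i), apply (2.3) at $x_n$ with $z=y_n$, and take the infimum over $y\in R_n(x_n)$. This gives

$$
f_1(x_n,y_n)\le m_n(x_n)+\frac{\varepsilon_n+\gamma_n}{\beta_n}.
$$

In case ii), $f_1(x_n,y_n)=m_n(x_n)$. Since $m_n(x_n)\to v_1$ by Proposition 1, both conclusions follow. ■

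*Remark.* Lower semicontinuity of $f_1$ is used in the proof of [6, Proposition 12], although the statement omits it. To see that it is needed, let $Y$ be a point, $X=[0,1]$, $f_2=0$, $f_1(0)=1$ and $f_1(x)=x$ for $x>0$, and take $x_n=\alpha_n=1/n$.

## 5. Values under perturbations

Let $f_{1,n}$ and $f_{2,n}$ be costs satisfying (2.1) and (2.2), with $c$ independent of $n$. Write $t_{1,n}(\beta,\gamma)$ for the value of the strong problem built from these costs with parameters $\beta,\gamma>0$. In this section $(\gamma_n)$ is any positive sequence tending to zero. Consider the conditions:

(5.1) $\liminf_n f_{2,n}(x_n,y_n)\ge f_2(x,y)$ whenever $(x_n,y_n)\to(x,y)$;

(5.2) whenever $x_n\to x$ and $z\in Y$, there are $z_n\in Y$ with $\limsup_n f_{2,n}(x_n,z_n)\le f_2(x,z)$;

(5.3) each $x\in X$ is the limit of a sequence $(x_n)$ such that $\limsup_n f_{1,n}(x_n,y_n)\le f_1(x,y)$ whenever $y_n\to y$;

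(5.4) $\liminf_n f_{1,n}(x_n,y_n)\ge f_1(x,y)$ whenever $(x_n,y_n)\to(x,y)$.

These are the four convergence conditions of [6, Proposition 14]. As before, they apply along subsequences, by replacing the remaining terms with the limit.

**PROPOSITION 4.** *Assume (5.1) to (5.3).*

*i) For every positive sequence $\beta_n\to0$, we have $\limsup_n t_{1,n}(\beta_n,\gamma_n)\le v_1$.*

*ii) Suppose also that $X$ is sequentially compact, that (5.4) holds, and that in (5.2) one can choose $z_n\to z$. Then $\liminf_n t_{1,n}(\beta,\gamma_n)\ge v_1$ for every $\beta>0$, and*

$$
\lim_{\beta\to0^+}\liminf_n t_{1,n}(\beta,\gamma_n)=\lim_{\beta\to0^+}\limsup_n t_{1,n}(\beta,\gamma_n)=v_1 .
$$

**Proof:** i) Fix $x$, take $(x_n)$ from (5.3), and let $y_n$ be a response to $x_n$ in the $n$-th problem. Pass to a subsequence along which the values tend to their upper limit $\ell$ and $y_n\to y$. For $z\in Y$ and $(z_n)$ as in (5.2), inequality (2.3) gives

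$$
f_{2,n}(x_n,y_n)\le f_{2,n}(x_n,z_n)+2c\beta_n+\gamma_n .
$$

Hence $y\in M_2(x)$ by (5.1), and $\ell\le f_1(x,y)\le w_1(x)$ by (5.3). Since $x$ is arbitrary, $\ell\le v_1$.

ii) Fix $\beta>0$. Choose $x_n$ and a response $y_n$ with $f_{1,n}(x_n,y_n)\le t_{1,n}(\beta,\gamma_n)+1/n$. Pass to a subsequence along which the values tend to their lower limit $\lambda$ and $(x_n,y_n)\to(x,y)$. For $z\in M_2(x)$, take $z_n\to z$ as in (5.2). By (2.3),

$$
\beta\,[f_{1,n}(x_n,z_n)-f_{1,n}(x_n,y_n)]\le f_{2,n}(x_n,z_n)-f_{2,n}(x_n,y_n)+\gamma_n .
$$

The right side has upper limit at most $f_2(x,z)-f_2(x,y)\le0$. So (5.4) gives $f_1(x,z)\le\lambda$, and therefore $v_1\le w_1(x)\le\lambda$.

If the last assertion failed, there would now be $a>v_1$, positive numbers $b_k\to0$ and indices $n_1<n_2<\cdots$ with $t_{1,n_k}(b_k,\gamma_{n_k})>a$. Setting $\beta_{n_k}=b_k$, and $\beta_n=1/n$ for the other indices, contradicts i). ■

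*Remark.* Part ii) gives the iterated limits considered in Propositions 15 and 17 of [6], without the convexity assumptions of the latter. The requirement $z_n\to z$ is not printed in [6], but the conclusion is false without it. Let $X$ be a point, $Y=[0,1]$, $f_2=0$ and $f_1(y)=f_{1,n}(y)=f_{2,n}(y)=y$. Then (5.1) to (5.4) hold, with $z_n=0$. However, $v_1=1$ and $t_{1,n}(\beta,\gamma_n)=0$ for all $\beta<1$.

## References

1. Attouch, H. (1984), *Variational Convergence for Functions and Operators*, Pitman, Boston.
2. Attouch, H. (1996), Viscosity solutions of minimization problems, *SIAM Journal on Optimization* **6**: 769–806.
3. Bergounioux, M. and Haddou, M. (2006), A regularization method for ill-posed bilevel optimization problems, arXiv:math/0603741.
4. Cao, Q., Zeng, S. and Zhang, J. (2025), A single-loop gradient algorithm for pessimistic bilevel optimization via smooth approximation, arXiv:2509.26240.
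5. Lignola, M.B. and Morgan, J. (1992), Semicontinuities of marginal functions in a sequential setting, *Optimization* **24**: 241–252.
6. Loridan, P. and Morgan, J. (1996), Weak via strong Stackelberg problem: new results, *Journal of Global Optimization* **8**: 263–287.
7. Molodtsov, D.A. (1976), The solution of a class of non-antagonistic games, *USSR Computational Mathematics and Mathematical Physics* **16**. Cited here as reported in [6].
8. Stein, O. and Zemkoho, A. (2026), A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014.
9. Yang, Z., Jiang, R. and Yue, M.-C. (2026), Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions, arXiv:2612.13051.
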